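\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Piecewise Linear versus Optimal Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hidden-action principal-agent model with expected rewards in $[1,H]$, linear contracts are known to lose a factor of $\Theta(\log H)$, even under the monotone likelihood ratio property (MLRP) and even against monotone contracts. We ask how the loss decreases when the contract may have $k$ linear pieces.

For all $k\ge1$ and $H\ge2$, the worst-case ratio is
$1+\Theta\big(\ln(1+\sqrt{H/k^{\kappa}})\big)$.
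Here $\kappa\in\{0,1,2\}$ counts how many of the following hold: the setting satisfies MLRP; contracts must be monotone and the benchmark contract pays at most $H$. So each condition, while of no help to linear contracts, is worth one power of $k$. Polynomial pieces of bounded degree do not improve these rates. We also show that under MLRP, against contracts that never pay more than the realized reward, the ratio is $1+\Theta(1/\sqrt k)$ for $k\ge9$, with no dependence on any parameter of the setting.
\end{abstract}

\section{Introduction}

\paragraph{Simple and optimal contracts.}
A principal hires an agent whose action she cannot see, and pays him according to a random outcome. Her optimal contract solves a linear program and may have little recognizable shape. A linear contract, which pays a fixed share of the reward, is described by one number. D\"utting, Roughgarden and Talgam-Cohen~\cite{DRT19} determined the price of this simplicity. If the expected rewards of the actions lie in $[1,H]$, linear contracts lose a factor of $\Theta(\log H)$ in the worst case.

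Their lower bound withstands two classical regularity conditions. The hard setting satisfies the \emph{monotone likelihood ratio property} (MLRP), and its optimal contract is monotone and pays at most $H$. Judged by linear contracts, neither condition makes the design problem easier.

\paragraph{Between the two extremes.}
Many pay schemes consist of a few linear pieces.

\begin{example}
The debt contract $\max\{x-D,0\}$ has two pieces. So does a commission together with a lump sum for reaching a quota. A commission with $\ell$ successive quotas has $\ell+1$ pieces. A commission with bonuses on $\ell$ particular outcomes has at most $2\ell+1$.
\end{example}

Every contract on $m$ outcomes has at most $m$ pieces, so the number of pieces leads gradually from linear contracts to optimal ones. We ask: \emph{how much do $k$ pieces buy, and do the regularity conditions start to matter when there is more than one?}

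\subsection{Our Contributions}

\paragraph{The approximation ratio of $k$ pieces.}
Our main result answers both questions, with bounds that do not depend on the numbers of actions and outcomes.

\begin{theorem*}[See Section~\ref{sec:approx}]
Let $k\ge1$ and $H\ge2$. Over settings with expected rewards in $[1,H]$, the worst-case ratio between the benchmark and the best contract with $k$ linear pieces is $1+\Theta(\ln(1+\sqrt Y))$, with $Y$ as follows.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Benchmark & Arbitrary distributions & MLRP\\
\midrule
Best contract & $Y=H$ & $Y=H/k$\\
Best monotone contract paying at most $H$ & $Y=H/k$ & $Y=H/k^2$\\
\bottomrule
\end{tabular}
\end{center}
In the second row the $k$-piece contract is also required to be monotone.
\end{theorem*}

For $k=1$ all four entries give the $\Theta(\log H)$ of~\cite{DRT19}. They separate as $k$ grows. With neither condition, no number of pieces improves on the order of the linear guarantee. With one condition, $\Theta(H/\varepsilon^2)$ pieces are necessary and sufficient for a ratio of $1+\varepsilon$, where $0<\varepsilon\le1$. With both, the number is $\Theta(\sqrt H/\varepsilon)$.

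The upper bounds use a single commission rate, supplemented by bonuses in the first row and by quotas in the second. The lower bounds apply to a much larger class, in which each piece is an arbitrary polynomial of bounded degree.

\paragraph{A guarantee with no parameters.}
The dependence on $H$ disappears if the principal, like the agent, has limited liability.

\begin{theorem*}[See Section~\ref{sec:beyond}]
Let $k\ge9$. Over all MLRP settings, the worst-case ratio between the best contract that never pays more than the realized reward and the best contract with $k$ linear pieces is $1+\Theta(1/\sqrt k)$.
\end{theorem*}

Against the same benchmark, the loss of linear contracts is unbounded, by the construction of~\cite{DRT19}.

\paragraph{Discussion.}
The upper bounds separate approximation from incentives. We first replace the benchmark contract by a simple \emph{surrogate}, which pays no action more in expectation and pays the intended action at most $E$ less. The surrogate may induce a bad action. We then show that some mixture of the surrogate and a commission has a loss that is only logarithmic in $E$. The regularity conditions serve to make $E$ small.

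For the lower bounds, we build settings in which the evidence about the agent's action is spread over many pairs of nearby outcomes. A contract with few pieces can use only a few pairs, and additional actions prevent it from staking much on any one of them. The bounds match up to constant factors in the excess of the ratio over $1$. We have not tried to optimize the constants.

\paragraph{Organization.}
Section~\ref{sec:model} gives the definitions, and Section~\ref{sec:geometry} develops surrogates. Section~\ref{sec:approx} proves the main result. Section~\ref{sec:beyond} treats limited liability on both sides.

\subsection{Further Related Work}

\paragraph{Approximation.}
The closest work is~\cite{DRT19}; see~\cite{DFT26} for a recent survey. Balamceda et al.~\cite{BBCS16} give related bounds on the welfare loss from moral hazard, and Chen et al.~\cite{CCDH24} study contracts with bounded payments. Babaioff and Winter~\cite{BW14} count the distinct payments of a contract, in a model without hidden actions. In auction design, the $t$-level auctions of Morgenstern and Roughgarden~\cite{MR15} form a comparable scale from simple to optimal.

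\paragraph{Techniques.}
Lemma~\ref{lem:mix} combines two known ideas. One is the upper envelope analysis of~\cite{DRT19}, whose integral form also underlies the randomized linear contracts of~\cite{PT24,KTV24}. The other is to repair approximate incentives by mixing in a linear contract~\cite{DRT21,Zhu23}, which turns an error $E$ into an additive loss of order $\sqrt E$. Together with rounding, this already gives the upper bound in the lower left entry of the table when $k$ is large compared to $H$. Our lemma remains effective when the error far exceeds the principal's payoff.

\paragraph{Exact optimality of simple forms.}
Debt, quota and threshold contracts are optimal under various additional conditions on the costs, the distributions or the admissible contracts; see, e.g., \cite{Innes90,Oyer00,STR23,IRA25} and the appendix of~\cite{DRT19}. We allow arbitrary costs, apart from the presence of a free action.

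\section{The Model}\label{sec:model}

\paragraph{Settings and contracts.}
There are $m$ outcomes with rewards $0\le x_1\le\dots\le x_m$, and finitely many actions. Action $a$ has a cost $c_a\ge0$ and a distribution $F_a$ over outcomes. Some action costs $0$, and every outcome has positive probability under some action. For a distribution $F$ and a vector $v$, write $Fv=\sum_jF_jv_j$. The expected reward of $a$ is $R_a=F_ax$, and its welfare is $W_a=R_a-c_a$.

A contract is a vector $t\ge0$. The agent picks an action $a$ that maximizes his utility $F_at-c_a$, breaking ties in the principal's favor. We say that $t$ \emph{implements} $a$. The principal's \emph{payoff} is $R_a-F_at$. The agent's utility is non-negative, so the payoff is at most $W_a$.

\paragraph{Pieces.}
A contract has \emph{$k$ pieces of degree $d$} if $[m]$ can be split into at most $k$ intervals, on each of which $t_j$ is a polynomial in $x_j$ of degree at most $d$. Continuity is not required. When $d=1$ we speak of \emph{linear pieces}. A \emph{commission with $\ell$ bonuses} is a contract $\alpha x+s$, where $\alpha\in[0,1]$ and $s\ge0$ has at most $\ell$ nonzero entries. A contract is \emph{monotone} if $t_1\le\dots\le t_m$.

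\paragraph{Regularity.}
A setting satisfies MLRP if its actions can be ordered so that
\begin{equation}\label{eq:mlrp}
F_{a,j}F_{a',j'}\ge F_{a,j'}F_{a',j}\qquad\text{whenever $a$ precedes $a'$ and $j<j'$.}
\end{equation}
Our upper bounds allow any such order. In our hard MLRP settings, costs and expected rewards strictly increase along the order, as in~\cite{DRT19}.

\paragraph{Approximation.}
By default, $OPT$ is the supremum payoff over all contracts, and $ALG_{k,d}$ is the supremum over contracts with $k$ pieces of degree $d$. We obtain four \emph{regimes} by imposing any subset of the following conditions.
\begin{itemize}
\item[\bf(L)] The setting satisfies MLRP.
\item[\bf(M)] Both suprema are restricted to monotone contracts, and $OPT$ is further restricted to contracts whose payments are at most $H$.
\end{itemize}
We write $\kappa\in\{0,1,2\}$ for the number of conditions imposed.

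\section{Properties and Geometry of Surrogates}\label{sec:geometry}

\begin{definition}
Let $t$ implement $a$, and let $E\ge0$. A contract $s$ is an \emph{$E$-surrogate} of $t$ if $F_{a'}s\le F_{a'}t$ for every action $a'$, and $F_as\ge F_at-E$.
\end{definition}

The first lemma turns a surrogate into a good contract. It needs no regularity.

\begin{lemma}\label{lem:mix}
Let $t$ have payoff $P$, and let $s$ be an $E$-surrogate of $t$. Suppose that $0<A\le P$ and that every contract $(1-\zeta)x+\zeta s$ with $\zeta\in[0,1]$ has payoff at most $A$. Then $r=P/A$ satisfies
\[
e^{r-1}\le r+E/A,\qquad\text{and hence}\qquad r\le1+2\ln\big(1+\sqrt{E/A}\big).
\]
\end{lemma}

\begin{proof}
Let $t$ implement $a$, and put $q_{a'}=R_{a'}-F_{a'}s$. Under the mixture with parameter $\zeta$, action $a'$ gives $\zeta q_{a'}$ to the principal and $W_{a'}-\zeta q_{a'}$ to the agent. Consider the upper envelope
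\[
U(\zeta)=\max_{a'}\,\{W_{a'}-\zeta q_{a'}\}.
\]
Away from its finitely many breakpoints, the principal's payoff is $-\zeta U'(\zeta)$. Thus $-U'(\zeta)\le A/\zeta$.

Since $s$ pays no action more than $t$ does, $U(1)\le F_at-c_a=W_a-P$. Put $\zeta_0=A/(P+E)\le1$. Since $q_a\le P+E$, we have $U(\zeta_0)\ge W_a-A$. Therefore
\[
P-A\le U(\zeta_0)-U(1)\le A\ln\frac{P+E}{A},
\]
which is the first inequality. For the second, put $\xi=r-1\ge0$ and $y=E/A$. Then $\xi^2/2\le e^\xi-1-\xi\le y$, so $e^\xi\le1+\sqrt{2y}+y\le(1+\sqrt y)^2$.
\end{proof}

Mixing with $x$ preserves monotonicity and adds no pieces. So it suffices to find surrogates with few pieces. Under MLRP, a surrogate can be certified from the distribution of the implemented action alone.

\begin{lemma}\label{lem:prefix}
Assume MLRP, and let $t$ implement $a$. The support $J$ of $F_a$ is an interval. Let $s$ be a contract with $s_j\le t_j$ for $j\notin J$, and put
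\[
\psi_j=\sum_{j'\le j}F_{a,j'}(t_{j'}-s_{j'}).
\]
If $0\le\psi_j\le\psi_m$ for all $j$, then $s$ is a $\psi_m$-surrogate of $t$.
\end{lemma}

\begin{proof}
Suppose that $j_1<j<j_2$ with $j_1,j_2\in J$ and $j\notin J$. Take $a'$ with $F_{a',j}>0$. If $a'$ precedes $a$, then \eqref{eq:mlrp} fails at outcomes $j_1,j$. Otherwise it fails at $j,j_2$. So $J$ is an interval.

For any $a'$, the ratio $F_{a',j}/F_{a,j}$ is non-negative and monotone on $J$. It is therefore a non-negative combination of indicators of prefixes of $J$, or of suffixes of $J$. By assumption, $F_{a,j}(t_j-s_j)$ has a non-negative sum over every prefix and every suffix. Hence $\sum_{j\in J}F_{a',j}(t_j-s_j)\ge0$. The terms outside $J$ are non-negative too, so $F_{a'}s\le F_{a'}t$. Finally, $F_at-F_as=\psi_m$.
\end{proof}

\section{Approximation Guarantees of Piecewise Linear Contracts}\label{sec:approx}

The following two theorems together give the main result.

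\begin{theorem}\label{thm:upper}
In each regime, for every $k\ge1$ and every setting with expected rewards in $[1,H]$,
\[
\frac{OPT}{ALG_{k,1}}\le1+2\ln\Big(1+16\sqrt{H/k^\kappa}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. In each regime, for all $k,d\ge1$ and $H\ge2$, there is a setting with distinct rewards, all in $[1,H]$, in which
\[
\frac{OPT}{ALG_{k,d}}\ge1+c\ln\Big(1+\sqrt{H/(k(d+1))^\kappa}\Big).
\]
\end{theorem}

\subsection{Proof of the Upper Bound}

We construct two surrogates under MLRP. The first places equal expected payments at quantiles of the original expected payment.

\begin{lemma}\label{lem:bonus}
Assume MLRP. Let $t$ implement $a$, let $T=F_at$, and let $\ell\ge0$ be an integer. Then $t$ has a $T/(\ell+1)$-surrogate with at most $\ell$ nonzero entries.
\end{lemma}

\begin{proof}
If $T=0$, take $s=0$. Otherwise put $E=T/(\ell+1)$ and $w_j=\sum_{j'\le j}F_{a,j'}t_{j'}$. Start from $s=0$. For each $h\in[\ell]$, find the first $j$ with $w_j\ge hE$. It has $F_{a,j}>0$, and we add $E/F_{a,j}$ to $s_j$. Then
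\[
\psi_j=w_j-E\min\{\ell,\lfloor w_j/E\rfloor\}\in[0,E],\qquad\psi_m=E,
\]
and Lemma~\ref{lem:prefix} applies.
\end{proof}

For a monotone contract, the error on an interval of outcomes is a product of two small quantities: a probability and a rise in payments. This gives the second power of $k$.

\begin{lemma}\label{lem:quota}
Assume MLRP. Let $t$ be monotone with payments at most $H$, and let $\ell\ge1$ be an integer. Then $t$ has a monotone $H/\ell^2$-surrogate with at most $6\ell+5$ constant pieces.
\end{lemma}

\begin{proof}
Let $t$ implement $a$, let $J$ be the support of $F_a$, and put $E=H/\ell^2$. If $F_at\le E$, take $s=0$. Otherwise choose $\theta>0$ such that $\sum_jF_{a,j}\max\{t_j-\theta,0\}=E$. The set $J^+=\{j\in J:t_j>\theta\}$ is a nonempty suffix of $J$. Set $s=0$ to the left of $J$, and set $s=\theta$ on $J^+$ and to its right. Then $s\le t$ outside $J$.

Group the outcomes $j\in J\setminus J^+$ into blocks according to the pair
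\[
\Big(\Big\lfloor\ell\sum_{j'<j}F_{a,j'}\Big\rfloor,\ \lfloor\ell t_j/H\rfloor\Big).
\]
Both coordinates are nondecreasing in $j$ and lie in $\{0,\dots,\ell\}$. So the blocks are intervals, and there are at most $2\ell+1$ of them. Within a block, $t$ varies by at most $H/\ell$, and every proper prefix has probability at most $1/\ell$.

On each block, start with $s$ equal to the block's smallest payment. Raise its entries continuously to the block's largest payment, one at a time from right to left. Stop when the sum of $F_{a,j}(t_j-s_j)$ over the block is zero. This creates at most three constant pieces. Within the block, $t-s$ is first non-negative and then non-positive. The partial sums over the block are therefore non-negative, and they are at most $(1/\ell)(H/\ell)=E$.

Thus $\psi_j\in[0,E]$ on every block, and $\psi_j=0$ at its end. On $J^+$, the sums $\psi_j$ increase to $E$. So Lemma~\ref{lem:prefix} applies. The contract $s$ is monotone and has at most $3(2\ell+1)+2$ constant pieces.
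\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A=ALG_{k,1}$. The zero contract shows that $A\ge1$. Let $t$ be any benchmark contract with payoff $P\ge A$. Its expected payment is at most $H$. By Lemma~\ref{lem:mix}, it suffices to find an $E$-surrogate with $k$ linear pieces, monotone under (M), such that $E\le256H/k^\kappa$.
\begin{itemize}
\item With neither condition, take $s=0$ and $E=H$.
\item With (L) only, use Lemma~\ref{lem:bonus} with $\ell=\lfloor(k-1)/2\rfloor$. Then $E\le2H/k$.
\item With (M) only, round each payment down to the set $\{0,H/k,\dots,(k-1)H/k\}$, and take $E=H/k$.
\item With both, the same rounding suffices if $k\le10$. If $k\ge11$, use Lemma~\ref{lem:quota} with $\ell=\lfloor(k-5)/6\rfloor\ge k/16$.\qedhere
\end{itemize}
\end{proof}

For bonuses the argument gives a more explicit bound. At $\ell=0$ it reads $r\le1+\ln H$.

\begin{corollary}
In an MLRP setting with expected rewards in $[1,H]$, let $r$ be the ratio between the payoffs of the optimal contract and the best commission with $\ell$ bonuses. Then
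\[
e^{r-1}\le\frac{H+\ell r}{\ell+1}.
\]
\end{corollary}

\begin{proof}
Let $A\ge1$ be the payoff of the best such commission. The optimal contract has expected payment $T\le H-rA\le(H-r)A$. Now apply Lemmas~\ref{lem:mix} and~\ref{lem:bonus}.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sub:lower}

One construction covers all four regimes. We build a setting in which a benchmark contract earns $1+\gamma$, while every admissible contract with $k$ pieces of degree $d$ earns at most $1$. At the end we move the rewards into $[1,H]$.

\paragraph{Parameters.}
Let $K=k(d+1)$ and $N=68K\nu$. The integer $\nu\ge1$ and the number $\gamma\in(0,H/32]$ are chosen in Claim~\ref{cla:param}. For $i\in[N]$, put
\[
I_i=\begin{cases}\{i,\dots,N\}&\text{under (L),}\\ \{i\}&\text{otherwise,}\end{cases}
\qquad\qquad
D=\begin{cases}H/(2N)&\text{under (M),}\\ H/2&\text{otherwise.}\end{cases}
\]
Let $\mu_i$ be the number of these sets that contain $i$. Thus $\mu_i=i$ under (L), and $\mu_i=1$ otherwise. Define
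\[
\omega=\frac1{16N\max_i\mu_i},\qquad\beta=4\omega\sum_i\mu_i\le\frac14,\qquad\Lambda=\omega ND=\frac{H}{32N^\kappa},
\]
\[
S=1+(1+2\beta)\gamma+\Lambda,\qquad S'=1+(1+2\beta)\gamma+4\omega\gamma+\frac{\Lambda}{4\nu}.
\]
Since $4\gamma\le H/8\le ND/4$, we have $4\omega\gamma\le\Lambda/4$. It follows that
\begin{equation}\label{eq:S}
S-S'\ge\frac\Lambda2,\qquad 1+\gamma\le S'\le1+2\gamma+\frac{\Lambda}{4\nu},\qquad\Lambda\le S\le1+2\gamma+\Lambda.
\end{equation}

\begin{claim}\label{cla:param}
One can choose $\nu$ and $\gamma\in(0,H/32]$ so that $\gamma=\Omega\big(\ln(1+\sqrt{H/K^\kappa})\big)$ and
\begin{equation}\label{eq:param}
\gamma\,(1-1/S')<\ln(S/S').
\end{equation}
\end{claim}

\begin{proof}
Put $\Lambda_1=H/(32(68K)^\kappa)$, so that $\Lambda=\Lambda_1/\nu^\kappa$.

Suppose first that $\Lambda_1\le36^4$. Take $\nu=1$ and $\gamma=c_0\sqrt\Lambda$, where $c_0\le1/32$. By \eqref{eq:S}, the left side of \eqref{eq:param} is at most $c_0(2c_0+\sqrt\Lambda)\Lambda$. The right side is at least $(S-S')/S\ge\Lambda/(2+4\gamma+2\Lambda)$. As $\Lambda$ is bounded, \eqref{eq:param} holds for a small enough absolute constant $c_0$.

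If $\Lambda_1>36^4$, take $\nu=\lceil\Lambda_1^{1/4}\rceil>36$ and $\gamma=\frac12\ln\nu\le\Lambda_1\le H/32$. Then $\Lambda\ge\Lambda_1/\nu^2\ge\nu$, and \eqref{eq:S} gives
\[
S'/S\le(2+\ln\nu)/\nu<\nu^{-1/2}.
\]
Hence $\ln(S/S')>\gamma$, which implies \eqref{eq:param}.

In both cases $\gamma=\Omega(\ln(1+\sqrt{\Lambda_1}))$. The claim follows from the concavity of $z\mapsto\ln(1+z)$.
\end{proof}

Let $\lambda=(S/S')^{1/L}>1$ for an integer $L$. As $L\to\infty$, $L(1-1/\lambda)$ tends to $\ln(S/S')$. Fix $L$ so large that
\begin{equation}\label{eq:L}
L(1-1/\lambda)>\gamma\,(1-1/S').
\end{equation}

\paragraph{Outcomes.}
The outcomes are $\bot,o,1^-,1^+,\dots,N^-,N^+$, in this order. The following table defines the rewards $x$, a contract $\tau$ and two distributions $F^*$ and $G$. The number $\epsilon\in(0,H/(4N))$ is fixed in Claim~\ref{cla:jumps}.
\begin{center}
\begin{tabular}{ccccc}
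\toprule
&$\bot$&$o$&$i^-$&$i^+$\\
\midrule
$x$&$0$&$2H$&$2H+iH/N-\epsilon$&$2H+iH/N+\epsilon$\\
$x-\tau$&$0$&$1+2\gamma$&$1+D/2$&$1-D/2$\\
$F^*$&$0$&$1/2$&$1/(4N)$&$1/(4N)$\\
$G$&$0$&$1/2+\beta$&$1/(4N)-2\omega\mu_i+\omega$&$1/(4N)-2\omega\mu_i-\omega$\\
\bottomrule
\end{tabular}
\end{center}
The rewards strictly increase, and both $x$ and $\tau$ are at most $4H$. Both $\tau$ and $G$ are positive except at $\bot$. Under (M) the contract $\tau$ is monotone, since $D+2\epsilon<H/N$.

For a vector $v$, write $\bar v_i=(v(i^-)+v(i^+))/2$ and $\Delta_iv=v(i^+)-v(i^-)$. Also write $\bar v_0=v(o)$. From the table,
\begin{equation}\label{eq:G}
Gv=F^*v+\beta\bar v_0-4\omega\sum_{i=1}^N\sum_{i'\in I_i}\bar v_{i'}-\omega\sum_{i=1}^N\Delta_iv.
\end{equation}
In particular, $G(x-\tau)=(1+\gamma)+\beta(1+2\gamma)-\beta+\Lambda=S$. Hence $Gx>S$.

\paragraph{Actions.}
We specify each action by its distribution and its welfare, which together determine its cost.
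\begin{itemize}
\item The \emph{idle} action yields $\bot$ and has welfare $0$.
\item For $l=0,\dots,L$, the \emph{ladder} action $g_l$ draws from $G$ with probability $p_l=\lambda^l/S$, and yields $\bot$ otherwise. Its welfare is $W_l=1+l(1-1/\lambda)$. Note that $p_L=1/S'<1$.
\item The \emph{target} action $a^*$ has distribution $F^*$ and welfare $1+\gamma$.
\item For $i\in[N]$, the \emph{guard} action $z_i$ is uniform on the outcomes of the pairs indexed by $I_i$. Its welfare is $1$.
\end{itemize}
The ladder is a version of the equal revenue construction of~\cite{DRT19}. It satisfies
\begin{equation}\label{eq:ladder}
W_l\le1+l\ln\lambda\le\lambda^l=p_lS<p_l\,Gx,
\end{equation}
so its costs are positive. The target and the guards have positive costs because their expected rewards exceed $2H$.

\begin{claim}
Under (L), the order $\mathrm{idle},g_0,\dots,g_L,a^*,z_1,\dots,z_N$ satisfies \eqref{eq:mlrp}. Expected rewards and costs strictly increase along it.
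\end{claim}

\begin{proof}
The idle action is concentrated on the lowest outcome. Ladder actions differ only in the weight they move from $\bot$ to $G$. Since $\mu_i=i$, the ratio $G/F^*$ is nonincreasing on the outcomes other than $\bot$. The guards are $F^*$ conditioned on successively shorter suffixes. These facts give \eqref{eq:mlrp} for every pair of actions. Expected rewards strictly increase because MLRP implies stochastic dominance, the distributions are distinct, and the rewards strictly increase.

The cost of $g_l$ exceeds that of $g_{l-1}$ by $(p_l-p_{l-1})(Gx-1/p_l)>0$. The cost of $g_L$ is at most $F^*x/(1+\gamma)-1=c_{a^*}/(1+\gamma)$. Along $a^*,z_1,\dots,z_N$ the welfare does not increase, so the cost strictly increases.
\end{proof}

\paragraph{The benchmark contract.}
Under $\tau$, the agent gets utility $0$ from the idle action, the target and every guard. From $g_l$ he gets $W_l-p_lS\le0$, by \eqref{eq:ladder}. So the target is a best response, and $\tau$ has payoff at least $F^*(x-\tau)=1+\gamma$.

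\paragraph{Contracts with few pieces.}
Let $t$ have $k$ pieces of degree $d$, and let it be monotone under (M). Suppose for contradiction that its payoff exceeds $1$.

\begin{claim}
The contract $t$ implements $a^*$.
\end{claim}

\begin{proof}
The idle action, $g_0$ and the guards have welfare at most $1$. Suppose that $t$ implements $g_l$ with $l\ge1$, and put $q=G(x-t)+t(\bot)$. The payoff is $p_lq-t(\bot)$. Since the agent weakly prefers $g_l$ to $g_{l-1}$,
\[
(p_l-p_{l-1})q\le W_l-W_{l-1}=(p_l-p_{l-1})/p_l.
\]
So $p_lq\le1$, and again the payoff is at most $1$.
\end{proof}

Let $u$ be the agent's utility. The payoff is $1+\gamma-u$, so $0\le u<\gamma$. Put $e=t-\tau-u\mathbf 1$. The cost of the target, and of each guard, equals its expected payment under $\tau$. Hence $F^*e=0$, and the incentive constraints for the guards say that
\[
y_i:=-\sum_{i'\in I_i}\bar e_{i'}\ge0\qquad(i\in[N]).
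\]
Set $y_0=y_{N+1}=0$. For $i\in[N]$ we have $\bar e_i=y_{i+1}-y_i$ under (L), and $\bar e_i=-y_i$ otherwise. In both cases,
\begin{equation}\label{eq:e}
-y_i\le\bar e_i\le y_{i+1}\quad(i\in[N]),\qquad\bar e_0=-\frac1N\sum_{i=1}^N\bar e_i\ge0.
\end{equation}

The contract $\tau$ rises by more than $D$ within each of the $N$ pairs. The next claim limits how far $t$ can imitate this.

\begin{claim}\label{cla:jumps}
If $\epsilon$ is small enough in terms of $N$, $H$ and $d$, then
\[
\sum_{i=1}^N\Delta_it\le17KD+4\gamma+4\sum_{i=1}^Ny_i.
\]
\end{claim}

\begin{proof}
Call a pair \emph{ordinary} if it lies within a piece that contains at least $d+1$ whole pairs. At most $(k-1)+kd\le K$ pairs are not ordinary.

The payoff is positive, so $F^*t\le4H$, and $t\le16NH$ on every pair. The polynomial of a piece that contains an ordinary pair is thus bounded by $16NH$ in absolute value at $d+1$ points of $[2H,4H]$ that are at least $H/N$ apart. By Lagrange interpolation, its derivative on $[2H,4H]$ is bounded in terms of $N$, $H$ and $d$. We can therefore fix $\epsilon$, independently of $t$, so that $\Delta_it\le D/N$ for every ordinary pair. These pairs contribute at most $D$ in total.

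Now consider any pair $i$. Without (M), we use $t\ge0$ and \eqref{eq:e} to get
\[
\Delta_it\le2\bar t_i=2(\bar\tau_i+u+\bar e_i)\le8H+2y_{i+1}=16D+2y_{i+1}.
\]
Under (M), we have $t(i^-)\ge\bar t_{i-1}$. Also, $\bar\tau_i-\bar\tau_{i-1}$ equals $2D$ for $i\ge2$, and $2D+2\gamma$ for $i=1$. So by \eqref{eq:e},
\[
\Delta_it=2(\bar t_i-t(i^-))\le2(\bar t_i-\bar t_{i-1})\le4D+4\gamma\cdot\mathbf 1[i=1]+2y_{i+1}+2y_{i-1}.
\]
Summing the applicable bound over the pairs that are not ordinary proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply \eqref{eq:G} to $e$. Using $F^*e=0$, $\bar e_0\ge0$, $\Delta_i\tau\ge D$ and Claim~\ref{cla:jumps}, we get
\[
Ge\ \ge\ 4\omega\sum_iy_i-\omega\sum_i\Delta_it+\Lambda\ \ge\ \Lambda-17\omega KD-4\omega\gamma\ =\ S-S'.
\]
The last step uses $17\omega KD=\Lambda/(4\nu)$. Hence $G(x-t)=S-u-Ge\le S'-u$. The agent's utility from $g_L$ is therefore at least
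\[
W_L-\frac{S'-u}{S'}=L(1-1/\lambda)+\frac u{S'}>\gamma\Big(1-\frac1{S'}\Big)+\frac u{S'}>u,
\]
by \eqref{eq:L} and $u<\gamma$. This contradicts his choice of $a^*$. So every admissible contract with $k$ pieces of degree $d$ has payoff at most $1$.

Finally, add $8$ to every reward, keeping the costs. This raises every payoff by $8$. It changes neither the agent's choices nor the class of contracts with $k$ pieces of degree $d$. Then divide all rewards, costs and payments by $8$. The rewards now lie in $[1,1+H/2]\subseteq[1,H]$, and the benchmark contract pays at most $H/2$. The ratio is at least $(9+\gamma)/9$, and Claim~\ref{cla:param} completes the proof.
\end{proof}

\section{Beyond a Bounded Range of Rewards}\label{sec:beyond}

We now drop the assumption that expected rewards lie in $[1,H]$. Let $OPT_{\le}$ be the best payoff of a contract with $0\le t\le x$. No monotonicity is imposed in this section. For this benchmark, the error of a surrogate can be made a small fraction of the principal's payoff, however large the expected payment is.

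\begin{theorem}\label{thm:two-sided}
In every MLRP setting and for every integer $\ell\ge1$,
\[
OPT_{\le}\le\big(1+\sqrt{2/\ell}\big)^2\,ALG_{4\ell+5,\,1}.
\]
This holds even if the piecewise linear contract must also satisfy $0\le t\le x$. Conversely, for every $k\ge1$ there is an MLRP setting with $OPT_{\le}/ALG_{k,1}\ge1+\Omega(1/\sqrt k)$.
\end{theorem}

\begin{proof}
Let $0\le t\le x$ implement $a$ with payoff $P>0$, and put $\delta=P/\ell$. We construct a $2\delta$-surrogate $s\le x$ with $4\ell+5$ linear pieces. If $F_at\le\delta$, take $s=0$.

Otherwise, represent the outcomes in the support $J$ of $F_a$ by consecutive subintervals of $[0,1]$ of lengths $F_{a,j}$. View $x$ and $t$ as step functions on $[0,1]$. Choose $w^*$ with $\int_{w^*}^1t=\delta$. We define a function $\hat s$ from left to right, keeping track of $\psi(w)=\int_0^w(t-\hat s)$. Set $\hat s=0$ until $\psi$ reaches $\delta$, then set $\hat s=x$ until $\psi$ returns to $0$, and repeat. At $w^*$, stop alternating and set $\hat s=0$ from there on.

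On $[0,w^*]$ we have $0\le\psi\le\delta$. On $[w^*,1]$ the function $\psi$ is nondecreasing and rises by $\delta$. Thus $0\le\psi(w)\le\psi(1)\le2\delta$ for all $w$. For $j\in J$, let $s_j$ be the average of $\hat s$ over the interval of outcome $j$. Put $s_j=0$ for $j\notin J$. By Lemma~\ref{lem:prefix}, $s$ is a $2\delta$-surrogate.

Over each completed phase with $\hat s=x$, the non-negative function $x-t$ has integral $\delta$. Its total integral is $\ell\delta$. So there are at most $\ell+1$ phases with $\hat s=x$, counting an unfinished one. Each of their endpoints creates at most two breaks between consecutive outcomes. This gives at most $4\ell+5$ pieces, each of which is a single outcome, or has $s=0$, or has $s=x$.

All mixtures of $s$ and $x$ lie between $0$ and $x$ and have $4\ell+5$ linear pieces. If one of them has payoff at least $P$, we are done. Otherwise, let $A\in(0,P]$ be any upper bound on their payoffs, and put $r=P/A$. Lemma~\ref{lem:mix} gives $e^{r-1}\le r(1+2/\ell)$. Since $\ln r\le2(\sqrt r-1)$,
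\[
(\sqrt r-1)^2\le r-1-\ln r\le2/\ell.
\]
This proves the upper bound.

For the lower bound, use the construction of Section~\ref{sub:lower} with $H=2$, $d=1$ and condition (L) only. There $D=1$, so $\tau\le x$, and this remains true after the final normalization. The ratio is at least $1+c\ln(1+1/\sqrt k)$.
\end{proof}

\section{Conclusion}

MLRP and bounded monotone payments leave the order of the worst-case loss of linear contracts unchanged, but they determine how quickly additional pieces reduce it. Two questions remain open here. One is the leading constant in each regime. The other is the rate against monotone contracts whose payments are not capped.

\end{document}
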